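\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\so}{\mathfrak{so}}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\begin{document}

\title[On the dichotomy of geodesics]{On the dichotomy of geodesics for
sub--Riemannian path geometries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Sub--Riemannian geodesics, path geometry, isotropy, rigidity}
\subjclass[2020]{53C17, 53C22, 53C24}

\begin{abstract}
Hrdina, N\'avrat and Zalabov\'a found a Carnot group with growth vector $(4,7)$
in which a geodesic from the origin either stays in the fixed--point set of the
isotropy or never returns to it. We determine how far this dichotomy extends
among smooth structures whose nilpotent approximation at every point is this
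group, or its analogue with growth vector $(n+1,2n+1)$, $n\ge3$. Its local form
can be stated without any symmetry, and we prove that it forces local $SO(n)$
isotropy at every point. It holds exactly for structures locally isometric to a
Galilean model, depending on two functions, or to a unit tangent bundle of a
Riemannian or Lorentzian space form. For geodesics of arbitrary length the
dichotomy holds in every model of the first kind and fails in every model of
the second. For the sphere, Euclidean space and Minkowski space we find the
sharp length up to which it holds.
\end{abstract}

\maketitle

\section{Introduction}

Fixed points of isometries are a standard source of cut points in
sub--Riemannian geometry, since a geodesic arriving at such a point usually
comes with a family of competitors of equal length, \cite{ABB,RS}. Hrdina,
N\'avrat and Zalabov\'a described a Carnot group $N$ with growth vector $(4,7)$
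and isotropy $SO(3)$ where most geodesics escape this mechanism. If $C$ is the
set of points with non--trivial stabilizer, then a geodesic from the origin that
meets $C$ at one positive time lies entirely in $C$, \cite[Theorem 1]{HNZ}. We
call this property the \emph{dichotomy}, and we ask which curved structures
share it.

The question is natural because $N$ arose as the nilpotent approximation of a
planar robot with three extensible legs, \cite{HZ}. N\'avrat and Zalabov\'a
extended the dichotomy to the analogous groups with growth vector $(n+1,2n+1)$,
\cite[Lemma 3.2]{NZ}, and the cut loci of these groups are known,
\cite{Li,MM,NZ}. All these results concern nilpotent groups. For one curved
structure, the unit tangent bundle of $\R^3$, planarity criteria for geodesics
without cusps are given in \cite{DGDM}. We know of no earlier converse to the
theorem of \cite{HNZ}.

In Section \ref{sec2} we consider all structures with the nilpotent
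approximations above, for $n\ge3$, and we introduce two families of models. The
\emph{Galilean} models $M_{\alpha,\beta}$ depend on two functions of one
variable and include $N$. The \emph{space form} models $M^{\kappa,\beta}$ depend
on constants $\kappa\ne0$ and $\beta$.

In Section \ref{sec3} we study their geodesics. Theorem \ref{thm1} proves the
dichotomy for all times in every Galilean model. Theorem \ref{thm2} shows that
in every space form model it holds up to a finite positive length and then
fails. This length is $\pi/\sqrt\kappa$ for the sphere and Euclidean space, and
$2\pi/\sqrt{-\kappa}$ for Minkowski space.

Section \ref{sec4} contains the main result. The set $C$ can be described by the
underlying path geometry alone, so a local form of the dichotomy makes sense
without symmetries. Theorem \ref{thm3} says that it holds if and only if the
structure is locally one of our models. Thus the rotational symmetry used to
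formulate the theorem of \cite{HNZ} is a consequence of its conclusion. In
particular, the robot itself, with the Euclidean metric on its leg lengths, does
not have the property. The pattern of the argument comes from Cartan's axiom of
planes and Schur's lemma in Riemannian geometry.

\section{Structures of path type and their models}\label{sec2}

All structures and isometries are smooth, and $n\ge3$. The case of \cite{HNZ} is
$n=3$.

\begin{defn}
A sub--Riemannian manifold $(M,\N,g)$ of dimension $2n+1$ is of \emph{path type}
if $\N=E\oplus V$ is an orthogonal sum of distributions of ranks $1$ and $n$,
such that $[V,V]\subset\N$ and the bracket induces an isomorphism
$E\otimes V\to TM/\N$.
\end{defn}

Equivalently, the nilpotent approximation at each point is the group $N$ of
\cite{HNZ,NZ}. The space $V$ is the only abelian $n$--plane in the first layer,
so isometries preserve the splitting. Moreover, $V$ is involutive. Indeed, let
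$X$ span $E$ and write $[a_i,a_j]\equiv c_{ij}X$ modulo $V$ for three independent
sections of $V$. The Jacobi identity gives
$c_{12}[X,a_3]+c_{23}[X,a_1]+c_{31}[X,a_2]\in\N$, so $c_{ij}=0$.

We work locally and orient $E$ and $V$. Let $P$ be the bundle of oriented
orthonormal frames of $V$, with fundamental vertical fields $J_\omega$,
$\omega\in\so(n)$. The Levi--Civita connections of the leaves of $V$ define the
standard horizontal fields $A_u$, $u\in\R^n$, on $P$. They satisfy
$[J_\omega,A_u]=A_{\omega u}$, and $[A_u,A_v]$ is vertical. Let $X$ be an
$SO(n)$--invariant lift of the positive unit section of $E$, and put
$B_u=[X,A_u]$. Then $[J_\omega,B_u]=B_{\omega u}$, and the fields $X,A,B,J$ form
a frame of $P$. We define equivariant structure functions by
\begin{align}\label{str}
\begin{split}
[A_u,A_v]&=J_{\mathcal R(u,v)},\\
[X,B_u]&=B_{\alpha u}+A_{\beta u}+r(u)X+J_{\Omega(u)},\\
[A_u,B_v]&=B_{\Theta(u,v)}+A_{S(u,v)}+K(u,v)X+J_{\Xi(u,v)}.
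\end{split}
\end{align}

\begin{lemma}\label{frame}
There is a unique lift $X$ for which the matrix $\alpha$ is symmetric. The
functions $\Theta,S,K$ are symmetric in $u,v$, and
$(X\mathcal R)(u,v)=\Xi(u,v)-\Xi(v,u)$.
\end{lemma}
\begin{proof}
Any other lift is $X+J_\omega$ with an equivariant function $\omega$. This
replaces $B_u$ by $B_u+A_{\omega u}$ modulo vertical fields, and so $\alpha$ by
$\alpha+2\omega$. The remaining claims are the components of
$[X,[A_u,A_v]]=[A_u,B_v]-[A_v,B_u]$.
\end{proof}

We always use this lift. The frame is an elementary substitute for the
canonical connections of structures with constant symbol, \cite{Mo,AMS,Gr}.

By a geodesic we mean the projection $\gamma_\lambda$ of the normal extremal
with initial covector $\lambda$. In step two every minimizer is of this form,
\cite{ABB}. We pull covectors back to $P$, where they annihilate vertical fields,
and put $h_0=\lambda(X)$, $h\cdot u=\lambda(A_u)$, $w\cdot u=\lambda(B_u)$. The
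Hamiltonian is $\frac12(h_0^2+|h|^2)$. The lifted geodesic has velocity
$h_0X+A_h$, and \eqref{str} gives
\begin{align}\label{ham}
\begin{split}
\dot h_0&=-h\cdot w,\qquad \dot h=h_0w,\\
\dot w\cdot v&=h_0\big(w\cdot\alpha v+h\cdot\beta v+K(h,v)\big)+h_0^2r(v)
+w\cdot\Theta(h,v)+h\cdot S(h,v).
\end{split}
\end{align}

Let us now define the models. For smooth functions $\alpha,\beta:\R\to\R$, the
\emph{Galilean model} $M_{\alpha,\beta}$ is $\R\times\R^n\times\R^n$ with
coordinates $(x,\ell,y)$ and orthonormal frame
$$
X=\partial_x+(\ell-\alpha(x)y)\cdot\partial_y+\beta(x)\,y\cdot\partial_\ell,
\qquad \partial_{\ell_1},\dots,\partial_{\ell_n}.
$$
The substitution $y\mapsto\frac12x\ell-y$ identifies $M_{0,0}$ with $N$ in the
coordinates of \cite{HNZ}. If $(x,\ell_0(x),y_0(x))$ is an integral curve of $X$,
then subtracting $(\ell_0(x),y_0(x))$ from $(\ell,y)$ is an isometry. So every
point can be moved to a point $o=(x_0,0,0)$, which we call an origin.

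For constants $\kappa\neq0$ and $\beta$, let $G$ be the connected matrix group
whose Lie algebra consists of the block matrices
$$
cX+A_u+B_v+J_\omega=
\begin{pmatrix}0&\beta c&-\kappa\beta v^t\\ c&0&-\kappa u^t\\ -v&u&\omega
\end{pmatrix}.
$$
The \emph{space form model} is $M^{\kappa,\beta}=G/SO(n)$, with $X$ and the
$A_{e_i}$ orthonormal and the coset of the identity as origin $o$. The group $G$
preserves the form $\mathrm{diag}(-\kappa\beta,\kappa,I_n)$ on row vectors. A
coset is determined by the first two columns of its matrices, which are a point
of an $(n+1)$--dimensional space form and a unit tangent vector there:
\begin{center}
\begin{tabular}{c|ccc}
 &$\beta<0$&$\beta=0$&$\beta>0$\\ \hline
$\kappa>0$&sphere&Euclidean&hyperbolic\\
$\kappa<0$&anti--de Sitter&Minkowski&de Sitter
\end{tabular}
\end{center}
For $\kappa<0$ the vector is future timelike. The metric on the fibres is scaled
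to have curvature $\kappa$. We denote the last $n$ entries of the first and
second column by $y$ and $\ell$, respectively.

On $P=M_{\alpha,\beta}\times SO(n)$ we have $A_u=Ru\cdot\partial_\ell$ and
$B_u=-Ru\cdot\partial_y$, where $R\in SO(n)$. For $M^{\kappa,\beta}$ we have
$P=G$. In both cases direct computation gives
\begin{align}\label{model}
\begin{aligned}
{}[X,B_u]&=\alpha B_u+\beta A_u,& [A_u,B_v]&=\kappa(u\cdot v)X,\\
[A_u,A_v]&=\kappa J_{vu^t-uv^t},& [B_u,B_v]&=-\beta[A_u,A_v],
\end{aligned}
\end{align}
with $\kappa=0$ in the first family and $\alpha=0$ in the second.

In every model $SO(n)$ acts by isometries fixing $o$. It sends $(\ell,y)$ to
$(R\ell,Ry)$ and keeps the other coordinates. The points fixed by some conjugate
of $SO(n-1)$ form the set
$$
C=\{\ell\text{ and }y\text{ are linearly dependent}\}.
$$
For $M_{0,0}$ and $n=3$ this is the set $C_{\mathfrak n}$ of \cite{HNZ}.

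\begin{rem}
By Lemma \ref{frame}, the functions $\alpha,\beta$ are invariants of
$M_{\alpha,\beta}$ up to $x\mapsto\pm x+c$, $\alpha\mapsto\pm\alpha$. So the
Galilean family is infinite--dimensional. For constant coefficients and $n=3$,
the Lie algebras \eqref{model} are among the kinematical algebras of
\cite{BL,BN}. The symmetry algebra of $N$ is the Galilei algebra, which explains
our terminology.
\end{rem}

\section{Geodesics of the models and fixed points}\label{sec3}

In this section geodesics start at $o$ and have unit speed, $h_0^2+|h|^2=1$. With
$\chi=\beta+\kappa$, the system \eqref{ham} becomes
\begin{align}\label{geo}
\dot h_0=-h\cdot w,\qquad \dot h=h_0w,\qquad \dot w=h_0(\alpha w+\chi h).
\end{align}
In particular, the span $\Pi$ of $h$ and $w$ is constant. In $M_{\alpha,\beta}$
the position satisfies
\begin{align}\label{gal}
\dot x=h_0,\qquad \dot y=h_0(\ell-\alpha y),\qquad \dot\ell=\beta h_0y+h.
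\end{align}
In $M^{\kappa,\beta}$, any linear combination $(\eta,p,\nu^t)$ of the rows of the
lifted geodesic satisfies
\begin{align}\label{row}
\dot\eta=h_0p,\qquad \dot p=\beta h_0\eta+h\cdot\nu,\qquad \dot\nu=-\kappa ph.
\end{align}
The initial value $(0,0,a^t)$ gives $\eta=a\cdot y$ and $p=a\cdot\ell$. In both
cases it follows that $\ell$ and $y$ stay in $\Pi$, and that $y\equiv0$ if
$h_0\equiv0$. We call a geodesic \emph{twisted} if $\dim\Pi=2$ and
$h_0\not\equiv0$. Thus every geodesic that is not twisted lies in $C$.

\begin{thm}\label{thm1}
In every Galilean model, a geodesic from $o$ that meets $C$ at a positive time
is not twisted, and hence lies in $C$ for all times.
\end{thm}
\begin{proof}
For $a\in\R^n$, equations \eqref{geo} and \eqref{gal} with $\chi=\beta$ give
\begin{align}\label{virial}
\frac{d}{dt}\big((a\cdot\ell)(a\cdot h)-(a\cdot y)(a\cdot w)\big)=(a\cdot h)^2.
\end{align}
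Suppose that a twisted geodesic meets $C$ at time $T>0$. Choose $0\ne a\in\Pi$
orthogonal to $\ell(T)$ and $y(T)$. By \eqref{virial}, $a\cdot h=0$ on $[0,T]$,
and differentiation gives $h_0\,a\cdot w=0$ there. Since $h$ and $w$ span $\Pi$,
we get $h_0=0$ on $[0,T]$. Then $(x,h_0,h,w)$ is a rest point of the autonomous
system formed by \eqref{geo} and $\dot x=h_0$. So $h_0\equiv0$, a contradiction.
\end{proof}

\begin{rem}
For $N$ this replaces the trigonometric estimates of \cite{HNZ,NZ}. Equation
\eqref{virial} is the virial identity for the scaling of $\ell$ and $y$ in the
direction $a$. Carnot dilations are used in a similar way in \cite{LP}.
\end{rem}

We turn to $M^{\kappa,\beta}$. Fix a geodesic and $T>0$. A pair
$\eta,p\in H^1_0(0,T)$ is \emph{admissible} if $\dot\eta=h_0p$. It is determined
by $p$, which is subject only to $\int_0^Th_0p\,dt=0$. On admissible pairs we
consider the quadratic form
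\begin{align}\label{Q}
Q_T=\int_0^T\Big((\dot p-\beta h_0\eta)^2+\kappa(h_0^2-|h|^2)p^2
+\kappa\beta h_0^2\eta^2\Big)dt.
\end{align}
In $L^2$ we have $\|\eta\|\le T\|p\|$ and $\|p\|\le T\|\dot p\|$, so
\begin{align}\label{short}
Q_T\ge\big(\tfrac12-|\kappa|T^2-(\beta^2+|\kappa\beta|)T^4\big)\|\dot p\|^2.
\end{align}
Solutions of \eqref{geo} are now analytic. Hence $h_0$ vanishes on no interval
unless $h_0\equiv0$.

\begin{prop}\label{kernel}
A twisted geodesic of $M^{\kappa,\beta}$ meets $C$ at time $T>0$ if and only if
$Q_T$ has a non--trivial kernel.
\end{prop}
\begin{proof}
For a solution of \eqref{row} put $\zeta=h\cdot\nu$ and
$\mu=w\cdot\nu-\kappa h_0p$. By \eqref{geo},
\begin{align}\label{jac}
\begin{aligned}
\dot\eta&=h_0p,&\dot\zeta&=h_0\mu+\kappa(h_0^2-|h|^2)p,\\
\dot p&=\beta h_0\eta+\zeta,\qquad&\dot\mu&=\beta h_0(\zeta-\kappa h_0\eta).
\end{aligned}
\end{align}
The geodesic meets $C$ at time $T$ exactly when some $0\neq a\in\Pi$ is
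orthogonal to $y(T)$ and $\ell(T)$. The map
$a\mapsto(\zeta(0),\mu(0))=(a\cdot h(0),a\cdot w(0))$ is an isomorphism
$\Pi\to\R^2$. So the condition is that \eqref{jac} has a non--zero solution with
$\eta=p=0$ at $0$ and $T$. Such a solution has $p\not\equiv0$, since otherwise
$\eta$, $\zeta$ and $h_0\mu$ would vanish too.

Given an admissible pair, define $\zeta=\dot p-\beta h_0\eta$, and let $\mu$ be a
primitive of $\beta h_0(\zeta-\kappa h_0\eta)$. After an integration by parts,
its $Q_T$--product with an admissible pair $(\tilde\eta,\tilde p)$ equals
$$
\int_0^T\Big(\zeta\dot{\tilde p}
+\big(h_0\mu+\kappa(h_0^2-|h|^2)p\big)\tilde p\Big)dt.
$$
This vanishes for all $\tilde p\in H_0^1$ orthogonal to $h_0$ if and only if the
equation for $\dot\zeta$ holds after adding a suitable constant to $\mu$.
\end{proof}

By \eqref{short}, twisted geodesics are not contained in $C$. Let $t_*$ be the
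infimum of the positive times at which a geodesic not contained in $C$ meets
$C$. It is the length up to which the dichotomy holds.

\begin{lemma}\label{sturm}
If $Q_T$ takes a negative value along some geodesic with $h_0\not\equiv0$,
twisted or not, then $t_*<T$.
\end{lemma}
\begin{proof}
Perturb the initial covector so that the geodesic becomes twisted. To restore
admissibility, subtract from $p$ a small multiple of a fixed $p_0\in H^1_0$ with
$\int h_0p_0\ne0$. The value of $Q_T$ stays negative.

Along the new geodesic consider the minimum of $Q_{T'}$ on $\|p\|=1$, for
$0<T'\le T$. It is attained, because $Q_{T'}$ differs from $\|\dot p\|^2$ by
terms of lower order. It is continuous in $T'$, because after rescaling to
$[0,1]$ both the form and the non--zero functional defining the constraint vary
continuously. By \eqref{short} it is positive for small $T'$, so it vanishes at
some $T'<T$. There a minimizer lies in the kernel, and Proposition \ref{kernel}
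applies.
\end{proof}

\begin{thm}\label{thm2}
In every space form model $0<t_*<\infty$. Moreover,
$$
t_*=\frac{\pi}{\sqrt\kappa}\quad\text{if }\kappa>0,\ \beta\le0,\qquad\qquad
t_*=\frac{2\pi}{\sqrt{-\kappa}}\quad\text{if }\kappa<0,\ \beta=0.
$$
\end{thm}
\begin{proof}
Positivity follows from \eqref{short} and Proposition \ref{kernel}.

\emph{Upper bound for $\kappa>0$.} Let $T>\pi/\sqrt\kappa$. Take the solution of
\eqref{geo} with $(h_0,h,w)=(0,e_1,e_2+\varepsilon e_1)$ at time $T/2$, where
$\varepsilon>0$. Then $h_0\not\equiv0$. The system is invariant under
$t\mapsto T-t$, $h_0\mapsto-h_0$, so $h_0$ is odd about $T/2$, and
$p=\sin(\pi t/T)$ is admissible. As $\varepsilon\to0$ the solution tends to a
rest point with $h_0=0$, and $Q_T\to\frac T2(\pi^2/T^2-\kappa)<0$. Hence
$t_*\le\pi/\sqrt\kappa$ for every $\beta$.

\emph{Lower bound for $\kappa>0$, $\beta\le0$.} Put
$\varrho=\sqrt{p^2-\beta\eta^2}\in H^1_0$. Then
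$\varrho\dot\varrho=p(\dot p-\beta h_0\eta)$, so
$|\dot\varrho|\le|\dot p-\beta h_0\eta|$ almost everywhere. Therefore
$Q_T\ge\int(\dot\varrho^2-\kappa\varrho^2)$, which is positive on non--zero pairs
when $T<\pi/\sqrt\kappa$.

\emph{Finiteness for $\kappa<0$.} It suffices to find a solution of \eqref{geo}
with $h_0\not\equiv0$ and a solution of $\dot\eta=h_0p$, with a common period,
for which the integrand of \eqref{Q} has negative mean. Indeed, over one period
we can prescribe the end values of $p$ and the integral of $h_0p$. So we can
pass from $(0,0)$ to the periodic pair, follow it for many periods, and return
to $(0,0)$. This makes $Q_T$ negative.

If $\chi<0$, take $h_0=1$, $h=w=0$, $\eta=\sin\xi t$ and $p=\dot\eta$. The mean
is $\frac12(\xi^2+\beta)(\xi^2+\chi)$, which is negative for $\xi^2$ slightly
below $-\chi$.

If $\chi\ge0$, take $h$ and $w$ along a fixed unit vector and treat them as
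scalars. A periodic solution of \eqref{geo} is given by
$$
h_0=\cos\phi,\qquad h=\sin\phi,\qquad \dot\phi=w=\sqrt{1+\chi\sin^2\phi}.
$$
For $\chi>0$ choose $(\eta,p)=(w,\chi h)$. Since $w^2-\chi h^2=1$, the integrand
is
$$
\kappa\chi\big(h_0^2w^2+\chi h_0^2h^2-\chi h^4\big)
=\kappa\chi\Big(h^2+\frac d{dt}(h_0hw)\Big),
$$
and its mean is negative. For $\chi=0$ we have $\beta=-\kappa>0$. The pair
$(\eta,p)=(1+\frac\varepsilon2h^2,\varepsilon h)$ gives the integrand
$-2\varepsilon\beta h_0^2+O(\varepsilon^2)$, whose mean is negative for small
$\varepsilon>0$.

\emph{The case $\kappa<0$, $\beta=0$.} For $h_0=1$, $h=w=0$ and
$p=\sin(2\pi t/T)$ we get $Q_T=\frac T2(4\pi^2/T^2+\kappa)$. Thus
$t_*\le2\pi/\sqrt{-\kappa}$. Conversely, let $T\le2\pi/\sqrt{-\kappa}$, and take
a twisted geodesic and an admissible $p\neq0$. We show that $Q_T>0$.

Suppose first that $h_0(t_0)=0$ for some $t_0$. Take the solution of \eqref{row}
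with value $(0,1,0)$ at $t_0$, and call its second component $f$. The quantity
$|\nu|^2+\kappa f^2$ is constant, so $f\ge1$. In \eqref{jac} the function $\mu$
is constant and vanishes at $t_0$, so $\ddot f=\kappa(h_0^2-|h|^2)f$. Hence
$Q_T=\int f^2\big(\frac d{dt}(p/f)\big)^2>0$.

Otherwise $h_0$ has constant sign, so $\int|h_0|p=0$. As
$(1-|h_0|)^2\le|h|^2$, we get
$$
\Big(\int p\Big)^2=\Big(\int(1-|h_0|)p\Big)^2\le T\int|h|^2p^2.
$$
Wirtinger's inequality for $T$--periodic functions gives
$\int\dot p^2\ge|\kappa|\big(\int p^2-\frac1T(\int p)^2\big)$. Since $h$ never
vanishes on a twisted geodesic,
\[
Q_T=\int\big(\dot p^2-|\kappa|p^2+2|\kappa||h|^2p^2\big)
\ge|\kappa|\int|h|^2p^2>0.\qedhere
\]
\end{proof}

\begin{rem}
The models and the proofs of this section also make sense for $n=2$. For
$\kappa=1$, $\beta=0$ one gets the structure on $\R^3\times S^2$ of \cite{DGDM}.
There a geodesic shorter than $\pi$ with coplanar boundary data is planar, with
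or without cusps, and $\pi$ cannot be increased. We do not determine the value
of $t_*$ for the hyperbolic, de Sitter and anti--de Sitter models.
\end{rem}

\section{Local dichotomy and rigidity}\label{sec4}

Let $M$ be any structure of path type. A \emph{hinge} is a curve made of three
arcs, possibly constant, tangent to $E$, $V$ and $E$ in this order. The reverse
of a hinge is a hinge.

In every model a hinge from $o$ ends in $C$. Indeed, the first arc keeps
$\ell=y=0$, the second keeps $y=0$, and along the third $(\ell,y)$ obeys a linear
system with scalar coefficients. In $N=M_{0,0}$ the endpoints are exactly the
points $(x,\ell,c\ell)$, $c\in\R$, and these are dense in $C$. So hinges describe
$C$ without reference to symmetries.

We no longer normalize the speed. A covector is \emph{oblique} if $h_0\neq0$ and
$h\ne0$, that is, if its geodesic starts tangent neither to $V$ nor to $E$.

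\begin{defn}
The structure has the \emph{local dichotomy} if the following holds for every
oblique $\lambda_0\in T^*M$ and every sufficiently small neighbourhood $U$ of its
base point. There is $\varepsilon>0$ such that, for each $\lambda\in T^*M$ close
enough to $\lambda_0$, the points $\gamma_\lambda(0)$ and $\gamma_\lambda(t)$ are
joined by a hinge in $U$ either for all $t\in(0,\varepsilon)$ or for none.
\end{defn}

We first compute the hinge condition to leading order. Let $\Sigma$ be the set
of oblique covectors such that
\begin{align}\label{sigma}
w+\tfrac12\alpha h+h_0^{-1}\Theta(h,h)=sh\quad\text{for some }s\in\R.
\end{align}
The condition is independent of the point of the fibre of $P$, and
$\Sigma=-\Sigma$.

\begin{lemma}\label{hinge}
Let $\lambda_0$ be oblique and let $U$ be a sufficiently small neighbourhood of
its base point. Near $(\lambda_0,0)$ there is a smooth $\R^{n-1}$--valued
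function $\Phi(\lambda,t)$ with the following properties.
\begin{enumerate}
\item For $t>0$, we have $\Phi(\lambda,t)=0$ if and only if $\gamma_\lambda(0)$
and $\gamma_\lambda(t)$ are joined by a hinge in $U$.
\item The map $\Phi(\cdot,0)$ is a submersion with zero set $\Sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Projecting $E$ to the local leaf space of $V$ identifies $M$ locally with the
projectivized tangent bundle of that space, \cite[Section 4.4]{CS}. So there are
coordinates $(x,y,p)\in\R\times\R^n\times\R^n$ with $V=\langle\partial_p\rangle$
and $E=\langle\partial_x+p\cdot\partial_y+F\cdot\partial_p\rangle$. The integral
curves of $E$ are the $1$--jets of solutions of $y''=F(x,y,y')$, and a hinge is
given by two solutions whose graphs meet.

For $\lambda$ near $\lambda_0$, the geodesic can be written as
$s\mapsto(s,c(s),c'(s))$ with $k=c''-F(s,c,c')\ne0$. After a linear change of
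$y$, the first component $k^1$ is positive. Let $Y(\cdot,s)$ be the solution with
the same $1$--jet as $c$ at $s$. Then $\partial_sY(\cdot,s)$ solves the
linearized equation, with value $0$ and derivative $k(s)$ at $s$. Hence
$$
\partial_sY(\xi,s)=(\xi-s)Z(\xi,s),\qquad
Z=k(s)+\tfrac12(\xi-s)F_pk(s)+O\big((\xi-s)^2\big).
$$
Choose an interval $I$ about the $x$--coordinate of the base point such that $Z$
is defined and $Z^1>0$ on $I\times I$ for all $\lambda$ near $\lambda_0$. We
require that $U$ lies in the chart and in $\{x\in I\}$.

Let $s_0$ and $s_0+\delta$ be the $x$--coordinates of $\gamma_\lambda(0)$ and
$\gamma_\lambda(t)$. The two corresponding solutions meet at $\xi\in I$ exactly
when $\int_{s_0}^{s_0+\delta}(\xi-s)Z(\xi,s)\,ds=0$. The first component forces
$\xi=s_0+\vartheta\delta$ with $\vartheta\in[0,1]$. For $(\lambda,t)$ near
$(\lambda_0,0)$, such a meeting gives a hinge inside $U$. So a hinge in $U$
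exists if and only if
$$
\Psi=\int_0^1(\vartheta-\tau)\,Z(s_0+\vartheta\delta,s_0+\tau\delta)\,d\tau
$$
vanishes for some $\vartheta\in[0,1]$. At $\delta=0$ we have
$\Psi=(\vartheta-\frac12)k$. Thus $\Psi^1=0$ has a unique solution
$\vartheta=\frac12+O(\delta)$ in $[0,1]$, smooth in $(\lambda,t)$. At this
solution
$$
\Psi=(\vartheta-\tfrac12)k-\tfrac{\delta}{12}\big(k'-\tfrac12F_pk\big)+O(\delta^2).
$$
The function $\Phi=-12\Psi/\delta$ takes values in $\{0\}\times\R^{n-1}$, extends
smoothly to $t=0$ and satisfies (1). Moreover, $\Phi(\lambda,0)$ is the
projection of $k'-\frac12F_pk$ along $k$.

It remains to express this vector in the frame. On $P$ put $\rho=Xx\ne0$, and
define an invertible matrix $m$ by $A_up=mu$. The forms $\theta=dy-p\,dx$ and
$\psi=dp-F\,dx$ satisfy $d\theta=dx\wedge\psi$ and
$$
\theta(B_u)=-\rho mu,\qquad dx(B_u)=-A_u\rho,\qquad \psi(B_u)=(Xm)u-\rho F_pmu.
$$
As $\theta$ annihilates $X,A,J$, we have
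$\theta([W,B_u])=W\theta(B_u)-d\theta(W,B_u)$ for $W=X$ and $W=A_u$. Comparing
with \eqref{str}, we obtain, modulo multiples of $mu$,
$$
m\alpha u\equiv2(Xm)u-\rho F_pmu,\qquad m\Theta(u,u)\equiv(A_um)u.
$$
Along the geodesic $\dot x=\rho h_0$ and $\dot xk=mh$. So, modulo multiples of
$k$,
$$
\dot x^2\big(k'-\tfrac12F_pk\big)\equiv\frac d{dt}(mh)-\tfrac12\rho h_0F_pmh
\equiv m\big(h_0w+\tfrac12h_0\alpha h+\Theta(h,h)\big).
$$
Thus the zero set of $\Phi(\cdot,0)$ is $\Sigma$, and its derivative in $w$ is
onto.
\end{proof}

We shall use two elementary facts. A homogeneous quadratic map whose value at
each $h$ is parallel to $h$ has the form $(c\cdot h)h$. A trilinear form that is
symmetric in one pair of arguments and skew in another is zero.

\begin{prop}\label{algebraic}
The local dichotomy implies that at every point of $P$
\begin{align}\label{star}
\Theta=0,\quad r=0,\quad S(u,v)=(u\cdot v)\sigma,\quad
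\alpha\text{ and }\beta+K\text{ are scalar matrices},
\end{align}
for some function $\sigma:P\to\R^n$.
\end{prop}
\begin{proof}
We first show that extremals starting in $\Sigma$ stay there for a short time.
Let $\lambda_0\in\Sigma$, and take $U$ small enough for both $\lambda_0$ and
$-\lambda_0$. By Lemma \ref{hinge} and the implicit function theorem, there are
$t_j\downarrow0$ and $\lambda_j\to\lambda_0$ with $\Phi(\lambda_j,t_j)=0$. The
dichotomy gives $\Phi(\lambda_j,t)=0$ on a fixed interval $(0,\varepsilon)$, and
in the limit $\Phi(\lambda_0,t)=0$ there.

Let $\lambda(t)$ be the extremal starting at $\lambda_0$, and fix a small $t>0$.
The reversed geodesic has initial covector $-\lambda(t)$, close to $-\lambda_0$,
and its points at times $0$ and $t$ are joined by a hinge in $U$. By the
dichotomy at $-\lambda_0$, this remains true with $t$ replaced by any smaller
positive time on that geodesic. Letting this time tend to zero in Lemma
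\ref{hinge} gives $-\lambda(t)\in\Sigma$, so $\lambda(t)\in\Sigma$.

We may therefore differentiate \eqref{sigma} by means of \eqref{ham}. For
$v\perp h$ we get
$$
v\cdot\Big(\dot w+\tfrac12\dot\alpha h+\tfrac12h_0\alpha w
+\frac{\dot\Theta(h,h)}{h_0}+2\Theta(h,w)
+\frac{h\cdot w}{h_0^2}\Theta(h,h)-sh_0w\Big)=0.
$$
Here $\dot\alpha$ and $\dot\Theta$ are derivatives along $h_0X+A_h$ and do not
involve $w$. After substituting $\dot w$ from \eqref{ham} and $w$ from
\eqref{sigma}, this is an identity in the independent variables $h_0\neq0$,
$h\ne0$ and $s$. The coefficient of $s$ gives
$$
2h_0\,v\cdot\alpha h+h\cdot\Theta(h,v)
+\Big(3+\frac{|h|^2}{h_0^2}\Big)v\cdot\Theta(h,h)=0.
$$
Separating powers of $h_0$, we find that $\alpha$ is scalar, that
$\Theta(h,h)=(c\cdot h)h$, and that
$0=h\cdot\Theta(h,v)=\frac12|h|^2\,c\cdot v$ for all $v\perp h$. So $\Theta=0$.

Now $\Sigma$ is given by $w\parallel h$, and the identity reduces to
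$$
h_0^2\,r(v)+h_0\big(h\cdot\beta v+K(h,v)\big)+h\cdot S(h,v)=0,\qquad v\perp h.
$$
Hence $r=0$ and $\beta+K$ is scalar. The first elementary fact gives
$h\cdot S(h,v)=(\sigma\cdot h)(h\cdot v)$ for all $h,v$. Then the form
$z\cdot(S(u,v)-(u\cdot v)\sigma)$ is symmetric in $u,v$ and skew in $z,u$, so it
vanishes.
\end{proof}

\begin{prop}\label{schur}
A structure of path type satisfying \eqref{star} is locally isometric to a
Galilean model or a space form model.
\end{prop}
\begin{proof}
We apply the Jacobi identity four times.

\emph{Step 1.} The $B$--component of $[X,[A_u,B_u]]=[A_u,[X,B_u]]$ reads
$|u|^2\sigma=(A_u\alpha)u$. As $u$ is arbitrary, $\sigma=0$ and $A_u\alpha=0$.

\emph{Step 2.} The $B$--, $A$-- and $X$--components of the identity for
$A_u,A_v,B_z$ are
\begin{gather*}
\mathcal R(u,v)z=K(u,z)v-K(v,z)u,\\
\Xi(v,z)u=\Xi(u,z)v,\qquad (A_uK)(v,z)=(A_vK)(u,z).
\end{gather*}
In the first equation take $v=z$ and $u\perp z$, and multiply by $z$. Since
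$\mathcal R(u,v)$ is skew, $K(u,z)=0$. So $K=\kappa I$ for a function $\kappa$,
the matrix $\beta$ is scalar, and $\mathcal R(u,v)=\kappa(vu^t-uv^t)$. The second
equation gives $\Xi=0$, because $\Xi(v,z)$ is skew. The third gives
$A_u\kappa=0$, and Lemma \ref{frame} gives $X\kappa=0$. Thus $\kappa$ is locally
constant.

\emph{Step 3.} The identity $[B_u,B_v]=[X,[A_u,B_v]]-[A_u,[X,B_v]]$ now becomes
$$
[B_u,B_v]=-\alpha\kappa(u\cdot v)X-(A_u\beta)A_v+A_{\Omega(v)u}
-\beta J_{\mathcal R(u,v)}-J_{(A_u\Omega)(v)}.
$$
For $u=v$ we get $\alpha\kappa=0$ and $\Omega(u)u=(A_u\beta)u$. As $\Omega(u)$ is
skew, $A_u\beta=0$ and $\Omega(u)u=0$. In particular,
$\Omega(v)u=-\Omega(u)v$ is orthogonal to both $u$ and $v$.

\emph{Step 4.} The $B$--component of the identity for $X,B_u,B_v$ is
$$
3\,\Omega(v)u=(B_u\alpha)v-(B_v\alpha)u.
$$
The two sides are orthogonal, so $\Omega=0$ and $B_u\alpha=0$. The $A$--component
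is then $(B_u\beta)v=(B_v\beta)u$, so $B_u\beta=0$. The vertical component gives
$\kappa X\beta=2\alpha\beta\kappa=0$.

We have obtained the equations \eqref{model}. If $\kappa\ne0$, then $\alpha=0$
and $\beta$ is locally constant. If $\kappa=0$, no bracket has an
$X$--component, so the coframe element dual to $X$ is locally $dx$ for a function
$x$. Then $\alpha$ and $\beta$ are functions of $x$, and we extend them from a
smaller interval to $\R$.

Let $P'$ be the frame bundle of the model with these data. We finish by Cartan's
graph argument. On $P\times P'$, or on its hypersurface $x=x'$ when $\kappa=0$,
the sums of corresponding frame fields span an involutive distribution. Its
leaves are graphs of local diffeomorphisms that match the frames. These preserve
the vertical fields, so they descend to local isometries.
\end{proof}

\begin{thm}\label{thm3}
For a smooth sub--Riemannian structure of path type with $n\ge3$, the following
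are equivalent.
\begin{enumerate}
\item[(a)] The local dichotomy holds.
\item[(b)] At each point $q$, every rotation of $V_q$, extended by the identity
on $E_q$, is induced by a local isometry fixing $q$.
\item[(c)] Each point has a neighbourhood isometric to an open subset of some
$M_{\alpha,\beta}$ or $M^{\kappa,\beta}$.
\end{enumerate}
Among these models, the dichotomy holds for geodesics of all lengths exactly in
the Galilean ones.
\end{thm}
\begin{proof}
Propositions \ref{algebraic} and \ref{schur} show that (a) implies (c). We saw in
Section \ref{sec2} that (c) implies (b).

Assume (b). The isometries preserve the frame of Lemma \ref{frame}, so the values
of the structure functions are $SO(n)$--invariant tensors. For $n\ge3$ invariant
vectors vanish and invariant matrices are scalar. An equivariant quadratic map
of $\R^n$ has values parallel to its argument, so it equals $(c\cdot h)h$ with
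$c$ invariant, and it vanishes. Thus \eqref{star} holds, and Proposition
\ref{schur} gives (c).

Assume (c). Then an oblique covector outside $\Sigma=\{w\parallel h\}$ defines a
twisted geodesic. Hinges from an origin end in $C$, so Theorems \ref{thm1} and
\ref{thm2} give
$$
\{\Phi(\cdot,t)=0\}\subset\Sigma=\{\Phi(\cdot,0)=0\}
$$
near any oblique $\lambda_0$, for all small $t>0$. If $\lambda_0\notin\Sigma$,
both sets are empty near $\lambda_0$. If $\lambda_0\in\Sigma$, the implicit
function theorem represents them, in a fixed neighbourhood of $\lambda_0$, as
graphs over the same domain. So they coincide, which proves (a).

The last statement follows from Theorems \ref{thm1} and \ref{thm2}.
\end{proof}

Let us return to the robot of \cite{HZ}. Its coordinates are the position
$(x,y,\theta)$ of the body, the angle $\varphi$ of the revolute joint, and the leg
lengths $\ell_1,\ell_2,\ell_3$. The distribution $V$ is spanned by the
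$\partial_{\ell_i}$, and $E$ is the admissible motion with legs of fixed length.

\begin{cor}
Give the robot any metric for which the $\partial_{\ell_i}$ are orthonormal and
orthogonal to $E$. Then the local dichotomy fails in every neighbourhood of a
configuration with $\varphi=0$ and $\ell_1=\ell_2=\ell_3>0$.
\end{cor}
\begin{proof}
The field $a=\sum\partial_{\ell_i}$ is parallel along the leaves of $V$. So
$\Theta=0$ would give $[a,[a,X]]\in\N$ for the unit section $X$ of $E$, and hence
$[a,[a,X']]\in\N+\langle[a,X']\rangle$ for every generator $X'$ of $E$. This
condition is invariant under motions of the plane, so we may take $x=y=0$ and
$\theta=\pi/2$. By \cite[Section 2.2]{HZ}, on the line $\varphi=0$,
$\ell_1=\ell_2=\ell_3=s$ a generator is
$$
X'=(2s+2)\partial_x-\partial_\theta+(3+3/s)\partial_\varphi.
$$
This vector and its first two derivatives in $s$ are independent modulo $V$. Thus
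$\Theta\neq0$, and Proposition \ref{algebraic} applies.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABB} A. Agrachev, D. Barilari, U. Boscain, \emph{A comprehensive
introduction to sub-Riemannian geometry}, Cambridge University Press, 2020.
\bibitem{AMS} D. Alekseevsky, A. Medvedev, J. Slov\'ak, \emph{Constant curvature
models in sub-Riemannian geometry}, arXiv:1712.10278.
\bibitem{BL} H. Bacry, J.-M. L\'evy-Leblond, \emph{Possible kinematics},
J. Math. Phys. 9 (1968).
\bibitem{BN} H. Bacry, J. Nuyts, \emph{Classification of ten-dimensional
kinematical groups with space isotropy}, J. Math. Phys. 27 (1986).
\bibitem{CS} A. \v Cap, J. Slov\'ak, \emph{Parabolic geometries I}, Amer. Math.
Soc., 2009.
\bibitem{DGDM} R. Duits, A. Ghosh, T. Dela Haije, A. Mashtakov, \emph{On
sub-Riemannian geodesics in $SE(3)$ whose spatial projections do not have
cusps}, arXiv:1305.6061.
\bibitem{Gr} E. Grong, \emph{Canonical connections on sub-Riemannian manifolds
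with constant symbol}, arXiv:2010.05366.
\bibitem{HNZ} J. Hrdina, A. N\'avrat, L. Zalabov\'a, \emph{On symmetries of a
sub-Riemannian structure with growth vector $(4,7)$}, arXiv:2102.07428.
\bibitem{HZ} J. Hrdina, L. Zalabov\'a, \emph{Local geometric control of a certain
mechanism with the growth vector $(4,7)$}, arXiv:1802.08480.
\bibitem{LP} E. Le Donne, N. Paddeu, \emph{Escape from compact sets of normal
curves in Carnot groups}, ESAIM Control Optim. Calc. Var. (2024).
\bibitem{Li} H.-Q. Li, \emph{The Carnot-Carath\'eodory distance on $2$-step
groups}, arXiv:2112.07822.
\bibitem{MM} A. Montanari, D. Morbidelli, \emph{SubRiemannian cut time and cut
locus in Reiter-Heisenberg groups}, arXiv:2312.14771.
\bibitem{Mo} T. Morimoto, \emph{Cartan connection associated with a subriemannian
structure}, Differential Geom. Appl. 26 (2008).
\bibitem{NZ} A. N\'avrat, L. Zalabov\'a, \emph{Sub-Riemannian optimal synthesis
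for Carnot groups with the structure of a path geometry}, arXiv:2404.01831.
\bibitem{RS} L. Rizzi, U. Serres, \emph{On the cut locus of free, step two Carnot
groups}, arXiv:1610.01596.
\end{thebibliography}

\end{document}
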